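# On the Worst-Case Value of Randomization in Constrained Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized (dithered) quantizers are the usual means of making the reconstruction error uncorrelated with the source. Akyol and Rose argued that optimal quantizers with this property must be randomized at asymptotically high dimension, and conjectured the same at finite dimension. We determine how much rate randomization can save. Consider any zero-mean source in $\mathbb R^n$ with a density and finite variance. Every randomized $M$-level quantizer with uncorrelated error can be replaced by a deterministic quantizer with the same mean squared error, exactly uncorrelated error, and at most $M(1+\ln(n^2+2))+(n^2+1)^2$ levels. Conversely, for fixed $r$, large $n$ and $2\le M\le2^{rn}$, we construct a source for which $c_rM\ln n$ levels are needed. Thus, for fixed-rate quantization at any constant positive rate per sample, the worst-case saving is $\log\log n+O(1)$ bits per vector. Time sharing gives only the bound $O(\log n)$. Under entropy coding, the saving is at most $\log e+o(1)$ bits if all cells have probability $o(n^{-4})$.

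**Index Terms:** Source coding, dithered quantization, shared randomness, uncorrelated error, derandomization.

## I. Introduction

Dithered quantization originates with Roberts [1]. Under conditions found by Schuchman [2], its error is independent of the source, which has made it a standard tool in source coding theory [3]. The price is a random signal that the encoder and decoder must share.

The analysis of transform, filterbank and predictive coders often requires only that the error be uncorrelated with the source. Derpich, Østergaard and Quevedo [4] attained the corresponding Gaussian rate-distortion function with dithered lattices. Akyol and Rose [5] designed both deterministic and randomized quantizers under this constraint. They concluded that, for a Gaussian source, quantizers approaching the rate-distortion bound must be randomized. They also conjectured that optimal constrained quantizers are randomized at finite dimension.

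In this paper we ask how many extra bits a deterministic quantizer needs in order to match a randomized one, when both must meet the constraint exactly.

Shared randomness is known to help when the whole output distribution is prescribed [6], [7]. Under weaker perception constraints it can typically be dropped asymptotically [8]. Newman's theorem [9] removes it from communication protocols, but perturbs their statistics. For exact constraints, the best general method we know is time sharing: reduce the seed to finitely many values by Carathéodory's theorem and transmit it, as in [10]. Uncorrelatedness in dimension $n$ is a matrix constraint, so this costs about $2\log n$ bits. In the other direction, a rank argument forces $n+1$ levels, which says nothing once $M>n$.

We close this gap. For fixed $r$ and $n^4\le M\le 2^{rn}$, the worst-case cost over sources with a density and finite variance is $\log\log n+O(1)$ bits. We also show that, at equal fixed rates, the conjecture of [5] fails for every scalar source and holds for some source in every dimension $n\ge2$. The Gaussian rate-distortion bound can be approached deterministically.

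Several ingredients are borrowed. The upper bound combines sequential acceptance, as in rejection sampling [11], vertex rounding, as in [12], and purification [13]. The lower bound starts from independent partitions like those used for set cover [14]. It reaches positive rates per sample through soft covering and the likelihood encoder [15].

Section II fixes the model. Section III shows how to remove shared randomness under arbitrary moment constraints, and Section IV specializes to uncorrelated error. Section V proves the matching lower bound and treats the Gaussian source. Section VI discusses what remains open.

## II. Review of Randomized Quantization

### A. Notation and Preliminaries

We write $[M]=\{1,\dots,M\}$ and $\mathcal H_T=\sum_{t\le T}1/t$. The norm $|\cdot|$ is Euclidean, and $\log$ is to base 2. The standard Gaussian measure is $\gamma$, with density $\varphi$.

By Carathéodory's theorem, the mean of an integrable random vector in $\mathbb R^d$ is a convex combination of at most $d+1$ of its values. We also use the following purification result.

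**Lemma 1** ([13]). *Let $X$ have a density. Let $\phi_1,\dots,\phi_N\ge0$ be measurable functions summing to one, and let $f_1(X),\dots,f_N(X)$ be integrable vectors. There is a measurable partition $A_1,\dots,A_N$ such that $\mathbb E[f_i(X)1_{A_i}(X)]=\mathbb E[f_i(X)\phi_i(X)]$ for all $i$.*

Two standard Gaussian facts are needed [16]. Under $\gamma$, a 1-Lipschitz function has variance at most one, and deviates from its mean by $x$ or more with probability at most $2e^{-x^2/2}$. Every Lipschitz $\psi$ satisfies Gross's logarithmic Sobolev inequality

$$\int\psi^2\ln\frac{\psi^2}{\int\psi^2d\gamma}\,d\gamma\le2\int|\nabla\psi|^2d\gamma. \tag{1}$$

Finally, a ball of radius $\sqrt{kx}$ in $\mathbb R^k$ has volume at most $(2\pi ex)^{k/2}$.

### B. Constrained Quantizers

A *source* is a zero-mean random vector $X\in\mathbb R^n$ with a density and $\mathbb E|X|^2<\infty$. A *deterministic $M$-level quantizer* is a measurable map $q:\mathbb R^n\to\mathbb R^n$ with at most $M$ values.

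A *randomized $M$-level quantizer* outputs $\hat X=q_U(X)$, where the seed $U$ is independent of $X$ and each $q_u$ is a deterministic $M$-level quantizer [6]. This includes the fixed-rate companded dithered quantizers of [5]. Its encoder may be given auxiliary variables jointly distributed with $X$, since it can use part of $U$ to draw them from their conditional law.

A quantizer is *constrained* if $\mathbb E|\hat X|^2<\infty$ and

$$\mathbb E[(\hat X-X)X^{\mathsf T}]=0. \tag{2}$$

Its distortion is then $\mathbb E|\hat X-X|^2=\mathbb E|\hat X|^2-\mathbb E|X|^2$. Constrained quantizers can therefore be compared by their *output power* $\mathbb E|\hat X|^2$.

For $M\ge2$, let $N^*(n,M)$ be the least $N$ with the following property. For every source in $\mathbb R^n$ and every constrained randomized $M$-level quantizer, some constrained deterministic $N$-level quantizer has no larger distortion. The worst-case value of randomization is $\log(N^*(n,M)/M)$ bits per vector.

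## III. Removing the Shared Randomness

Time sharing among $T$ quantizers keeps all $TM$ of their codewords. We instead let the encoder try the quantizers in turn, and keep only a small part of most codebooks.

Throughout this section, $X$ is a source and $\hat X$ is the output of a randomized $M$-level quantizer. The function $F:\mathbb R^n\times\mathbb R^n\to\mathbb R^d$ is measurable, $F(X,\hat X)$ is integrable, and so is $F(X,y)$ for each fixed $y$.

### A. Fixed Rate

**Theorem 1.** *There is a deterministic quantizer $q$ with at most $M\mathcal H_{d+1}+d^2$ levels such that $\mathbb EF(X,q(X))=\mathbb EF(X,\hat X)$.*

*Proof.* Put $v=\mathbb EF(X,\hat X)$. Carathéodory's theorem gives $M$-level quantizers $q_1,\dots,q_T$, with $T\le d+1$, and probabilities $0<p_1\le\dots\le p_T$ such that $v=\sum_tp_t\,\mathbb EF(X,q_t(X))$. Let $j_t(x)\in[M]$ be the cell of $q_t$ containing $x$. Define

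$$S_t=p_t+\dots+p_T,\qquad a_t=\frac{p_t}{S_t}\le\frac1{T-t+1}.$$

Consider an array $z\in[0,1]^{T\times M}$ whose last row consists of ones. It defines a stochastic encoder that runs through the stages $t=1,\dots,T$. At stage $t$, with probability $z_{t,j_t(x)}$, the encoder accepts the pair $(t,j_t(x))$, outputs $q_t(x)$ and stops. The resulting mean of $F$ is

$$\Phi(z)=\sum_{t=1}^T\mathbb E\Big[z_{t,j_t(X)}\prod_{i<t}\big(1-z_{i,j_i(X)}\big)\,F(X,q_t(X))\Big].$$

This function is affine in each row when the other rows are fixed.

Start from $z_{tj}=a_t$. The encoder then stops at stage $t$ with probability $p_t$ for every input, so $\Phi(z)=v$.

Now update the rows $t=1,\dots,T-1$ in turn. With the other rows at their current values, the choices of row $t$ that satisfy $\Phi(z)=v$ form a nonempty polytope. It is cut from $[0,1]^M$ by $d$ affine equations. Replace row $t$ by a vertex that minimizes $\sum_jz_{tj}$. This sum is at most $Ma_t$, and a vertex has at most $d$ coordinates strictly between zero and one. So the new row has at most $Ma_t+d$ nonzero entries.

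At the end, $\Phi(z)=v$ still holds. The number of pairs that can be accepted is at most

$$M\sum_ta_t+(T-1)d\le M\mathcal H_{d+1}+d^2.$$

Apply Lemma 1, where $\phi_i(x)$ is the probability of accepting pair $i$, and $f_i=F(\cdot,y_i)$ for its codeword $y_i$. The encoder becomes deterministic and the mean of $F$ is unchanged. ∎

For general $F$, the harmonic factor is essentially exact.

**Proposition 1.** *For every source and all $d,M$, there are a bounded $F$ and a randomized $M$-level quantizer for which any $q$ as in Theorem 1 needs at least $M\mathcal H_d$ levels.*

*Proof.* Choose functions $J_1,\dots,J_d$ of $X$ that are independent and uniform on $[M]$, and distinct points $y_{tj}$. Let $F_t(x,y)=1\{y=y_{t,J_t(x)}\}$. Outputting $y_{t,J_t}$ for a uniformly random $t$ gives $\mathbb EF_t=1/d$ for all $t$.

Suppose $q$ does the same and uses a fraction $\alpha_t$ of the points $y_{t1},\dots,y_{tM}$. Reorder so that $\alpha_1\le\dots\le\alpha_d$. The events $\{F_t=1\}$ are disjoint, so for every $i$,

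$$\prod_{t\le i}(1-\alpha_t)\le1-\frac id=\prod_{t\le i}(1-\alpha_t^*),\qquad\alpha_t^*=\frac1{d-t+1}.$$

In particular $\alpha_d=1$. On the initial segment of indices with $\alpha_t<1$,

$$\alpha_t^*-\alpha_t\le(1-\alpha_t)\ln\frac{1-\alpha_t}{1-\alpha_t^*}.$$

The weights $1-\alpha_t$ are nonincreasing, and the logarithms have nonpositive partial sums. Summation by parts shows that these terms have a nonpositive total. The other indices have $\alpha_t=1\ge\alpha_t^*$. Hence $\sum_t\alpha_t\ge\mathcal H_d$. ∎

### B. Variable Rate

The late stages hold many of the extra codewords but are rarely reached. Entropy coding exploits this.

**Theorem 2.** *Suppose every cell of every $q_u$ has probability at most $p$. There is a deterministic quantizer $q$ with $\mathbb EF(X,q(X))=\mathbb EF(X,\hat X)$ and*

$$H(q(X))\le H(\hat X\mid U)+\log e+\log\big(1+(d+1)^2p\big).$$

*Proof.* Follow the proof of Theorem 1, with $H(q_u(X))$ as an extra coordinate in Carathéodory's theorem, so that $T\le d+2$. Discard null cells, and put $P_{tj}=\Pr(j_t(X)=j)$. Give the pair $(t,j)$ the length $\ell_{tj}=-\log(S_tP_{tj})$. For the initial array, the accepted pair has mean length

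$$H(\hat X\mid U)+\sum_tp_t\log\frac1{S_t}\le H(\hat X\mid U)+\int_0^1\log\frac1x\,dx=H(\hat X\mid U)+\log e.$$

Append the mean length to $\Phi$, so that it too is preserved. In row $t$, choose a vertex minimizing $\sum_jP_{tj}z_{tj}$. The retained cells of that row have total probability at most $a_t+(d+1)p$. Summing over all retained pairs,

$$\sum2^{-\ell_{tj}}\le\sum_tS_ta_t+(T-1)(d+1)p\le1+(d+1)^2p.$$

The entropy of the accepted pair is at most its mean length plus the logarithm of this sum. Lemma 1 with $f_i=(F(\cdot,y_i),1)$ preserves both its distribution and the mean of $F$. ∎

## IV. Quantizers with Source-Uncorrelated Error

### A. An Upper Bound

**Theorem 3.** *For all $n\ge1$ and $M\ge2$,*

$$N^*(n,M)\le M\big(1+\ln(n^2+2)\big)+(n^2+1)^2.$$

*Proof.* Apply Theorem 1 with $F(x,y)=(yx^{\mathsf T},|y|^2)$ and $d=n^2+1$. ∎

With the same $F$, Theorem 2 bounds the variable-rate saving by $\log e+o(1)$ bits when $p=o(n^{-4})$.

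### B. Comparison at Equal Rates

Our lower bounds use the following reduction. It lets us work with vectors that have no density.

**Lemma 2.** *Let $Y$ be a zero-mean vector of dimension at most $n$, split into blocks $Y_b$ with $0<e_b=\mathbb E|Y_b|^2<\infty$. Suppose $Y$ has a constrained randomized $M$-level quantizer, $M\ge2$, with output power at most $P$. Then some random variable $Q$, jointly distributed with $Y$ and taking at most $N^*(n,M)$ values, satisfies*

$$\sum_b\frac{e_b^2}{\kappa_b}\le P+1,\qquad\text{where }\kappa_b=\mathbb E\big|\mathbb E[Y_b\mid Q]\big|^2. \tag{3}$$

*Proof.* Pad $Y$ and its reconstruction $\hat Y$ with zeros to dimension $n$. Let $X=Y+\delta G$, where $G$ is an independent standard Gaussian vector. Then $X$ is a source, and its encoder may be given $(Y,G)$.

Use the seed to choose between two rules. With probability $1-\delta$, output $\hat Y/(1-\delta)$. Otherwise, pick a uniform coordinate $i$ and output $n\sqrt{\pi/2}\,\operatorname{sign}(G_i)$ in that coordinate and zero elsewhere. Then $\mathbb E[\hat XX^{\mathsf T}]=\mathbb E[YY^{\mathsf T}]+\delta^2I$, so (2) holds. The output power is at most $P/(1-\delta)+\pi n^2\delta/2$, which is at most $P+\frac12$ for small $\delta$.

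Hence some constrained deterministic quantizer $Q=q(X)$ with $N^*(n,M)$ levels has $\mathbb E|Q|^2\le P+\frac12$. By (2) and the Cauchy–Schwarz inequality,

$$e_b\le\mathbb E|X_b|^2=\mathbb E\langle Q_b,\mathbb E[X_b\mid Q]\rangle\le\sqrt{\mathbb E|Q_b|^2}\,\big(\sqrt{\kappa_b}+\delta\sqrt n\big).$$

Thus $\sum_be_b^2/(\sqrt{\kappa_b}+\delta\sqrt n)^2\le P+\frac12$. In particular, $\sqrt{\kappa_b}+\delta\sqrt n\ge e_b/\sqrt{P+1}$, a bound independent of $\delta$. Deleting $\delta\sqrt n$ therefore multiplies each term by $1+O(\delta)$, and (3) follows for small $\delta$. ∎

**Theorem 4.** *For every $M\ge2$, we have $N^*(1,M)\le M$, and $N^*(n,M)>M$ whenever $n\ge2$.*

*Proof.* Let $n=1$ and $\sigma^2=\mathbb EX^2$. Take a constrained randomized quantizer of output power $P$, and put $b_u=\mathbb E[Xq_u(X)]$ and $P_u=\mathbb Eq_u(X)^2$. With $0/0=0$,

$$\sigma^4=(\mathbb Eb_U)^2\le P\,\mathbb E[b_U^2/P_U].$$

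So some $u$ has $b_u^2/P_u\ge\sigma^4/P$. The rescaled quantizer $(\sigma^2/b_u)q_u$ is constrained and has output power at most $P$. This rescaling is the one used in [5].

For $n\ge2$, let $Y=(AV,Z)$. Here $V$ is uniform on $M$ unit-spaced points with mean zero and variance $\sigma^2$, and $Z$ is an independent uniform sign. We let $A\to\infty$ with $M$ fixed. Output $(0,AZ)$ with probability $1/A$, and $(AV/(1-1/A),0)$ otherwise. This quantizer is constrained and has output power $A^2\sigma^2+O(A)$.

Suppose $N^*(n,M)\le M$. Lemma 2 gives an $M$-valued $Q$ with

$$\frac{A^2\sigma^4}{\sigma^2-\mathbb E\operatorname{Var}(V\mid Q)}+\frac1{\kappa_2}\le A^2\sigma^2+O(A).$$

Hence $\mathbb E\operatorname{Var}(V\mid Q)=O(1/A)$ and $1/\kappa_2=O(A)$. Rounding $\mathbb E[V\mid Q]$ gives an estimate $\hat V$ with $\Pr(\hat V\ne V)=O(1/A)$. For large $A$ it takes all $M$ values, each with probability at least $1/(2M)$, so it is a relabeling of $Q$. Independence of $Z$ and $V$ gives $|\mathbb E[Z1\{\hat V=v\}]|\le\Pr(\hat V\ne V)$. Therefore $\kappa_2=O(A^{-2})$, a contradiction. ∎

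## V. Asymptotic Analysis

The function $F$ in Proposition 1 forbids all but the intended codewords. Under (2), a deterministic quantizer may use arbitrary cells and codewords. We must therefore build a source whose geometry enforces the same restriction.

### A. A Covering Lemma

Let $J_1,\dots,J_T$ be uniform on $[M_0]$ and conditionally i.i.d. given a variable $W$. For $B\subseteq[M_0]$, put $g_B(W)=\Pr(J_1\in B\mid W)$. The key lemma assumes that $W$ rarely predicts membership in a small set: for some $C\ge1$,

$$\Pr\big(g_B(W)>\tfrac12\big)\le\frac{C|B|}{M_0\ln T}+T^{-2}\quad\text{whenever }|B|\le\frac{M_0}{\sqrt T}. \tag{4}$$

**Lemma 3.** *Assume (4). Let $Q$, with at most $N$ values, and $\tau\in\{0,\dots,T\}$ be jointly distributed with these variables. Suppose positive numbers $\kappa_1,\dots,\kappa_T$ satisfy*

$$\kappa_t\le\mathbb E\sum_j\Pr(\tau=t,J_t=j\mid Q)^2+T^{-2}, \tag{5}$$

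$$\sum_{t=1}^T1/\kappa_t\le T^2+T. \tag{6}$$

*If $T$ exceeds an absolute constant, then $N\ge M_0\ln T/(16C)$.*

*Proof.* Suppose $L=N/M_0<\ln T/(16C)$. Put $\pi_{tj}(Q)=\Pr(\tau=t,J_t=j\mid Q)$. Let $B_t$ be the set of $j$ for which $\pi_{tj}>\frac12$ at some value of $Q$. Each value of $Q$ contributes at most one pair $(t,j)$, so $\sum_t|B_t|\le N$. Hence the set $\mathcal L=\{t:|B_t|\le M_0/\sqrt T\}$ has at least $T-L\sqrt T$ elements.

We first bound $\nu=\Pr(J_t\notin B_t\text{ for all }t\in\mathcal L)$ from below. By (4), the probability that $g_{B_t}>\frac12$ for some $t\in\mathcal L$ is at most $\frac1{16}+\frac1T\le\frac14$. By Markov's inequality, $\sum_tg_{B_t}>2L$ with probability at most $\frac12$. Conditional independence and the inequality $1-x\ge4^{-x}$ on $[0,\frac12]$ give

$$\nu=\mathbb E\prod_{t\in\mathcal L}(1-g_{B_t})\ge\tfrac14\,4^{-2L}\ge\tfrac14T^{-1/4}. \tag{7}$$

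Next, $\pi_{tj}^2\le\frac12\pi_{tj}(1+1\{j\in B_t\})$. Summing (5) over $\mathcal L$ gives

$$\sum_{t\in\mathcal L}\kappa_t\le\tfrac12+\tfrac12\Pr(\tau\in\mathcal L,\ J_\tau\in B_\tau)+\tfrac1T\le1-\tfrac\nu2+\tfrac1T.$$

By (6) and the Cauchy–Schwarz inequality,

$$(T-L\sqrt T)^2\le(T^2+T)\big(1-\tfrac\nu2+\tfrac1T\big).$$

Thus $\nu\le4L/\sqrt T+6/T$, which contradicts (7) for large $T$. ∎

### B. Construction of the Source

Fix $r\ge1$. From now on $n$ is large, and implied constants depend only on $r$. Set

$$T=\lfloor n^{1/200}\rfloor,\qquad m=\lfloor n/(2T)\rfloor,\qquad M_0=\lfloor M/2\rfloor.$$

We will choose a labeling $h:[M_0]\to[K]$ with $K\ge2$ and $\ln K\le4n^{0.9}$. There are unit vectors $v_1,\dots,v_K\in\mathbb R^m$ whose pairwise inner products have magnitude at most

$$\mu=2\sqrt{(\ln K)/m}=O(T^{-9}).$$

Indeed, by Hoeffding's inequality, each pair of normalized random sign vectors fails this bound with probability at most $2K^{-2}$.

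Let $\sigma_1,\dots,\sigma_T$ be uniform signs, independent of each other and of $(W,J_1,\dots,J_T)$. Define the blocks

$$Z_t=\sigma_tv_{h(J_t)}.$$

For any $Q$ and any event $\mathcal F$, expanding the square gives

$$\big|\mathbb E[Z_t1_{\mathcal F}\mid Q]\big|^2\le\sum_z\Pr(\mathcal F,\,h(J_t)=z\mid Q)^2+\mu. \tag{8}$$

The *reference quantizer* has a uniform seed $t\in[T]$ and sends $(\sigma_t,J_t)$. It outputs $TZ_t$ in block $t$ and zero in the other blocks. It has at most $M$ levels and output power $T^2$. Its average over the seed is $(Z_1,\dots,Z_T)$, so it is constrained.

When $\ln M\le\sqrt n$, we can take the $J_t$ independent and $h$ the identity. For exponential $M$, a block is too short to hold that many nearly orthogonal vectors. We then store a short hash of $J_t$ in block $t$, and tie the indices together through a nearly Gaussian vector $W$. The rest of this subsection constructs $W$ and $h$ for $\sqrt n<\ln M\le rn$.

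Put $k=\min(\lfloor n/2\rfloor,\lfloor\ln M_0\rfloor)$ and $\lambda=k^{0.6}$, and define $s$ by

$$s^{-k/2}=M_0e^{-2\lambda}.$$

Then $k\ge\sqrt n/2$ and $T\le(2k)^{0.01}$. Also $e^k\le M_0\le e^{3rk}$ and $e^{-6r}\le s\le e^{-1}$. A quantity is *negligible* if it is $O(k^{-p})$ for every fixed $p$. For a standard Gaussian $G\in\mathbb R^k$, the event $\big||G|^2-k\big|>\lambda$ has negligible probability.

Given $c_1,\dots,c_{M_0}\in\mathbb R^k$, let $J$ be uniform on $[M_0]$ and independent of $G$. Let $W=c_J+\sqrt s\,G$, with density $f$. Draw $J_1,\dots,J_T$ independently from the law of $J$ given $W$. Each pair $(J_t,W)$ has the law of $(J,W)$.

**Lemma 4.** *The points $c_j$ and a set $\Omega\subset\mathbb R^k$ can be chosen so that the following hold, with $\rho=e^{-6r-1}$.*

*(a) $|c_j|\le k$ for all $j$, and $|c_i-c_j|\ge\rho\sqrt k$ for $i\ne j$. All eigenvalues of $\Gamma=\operatorname{Cov}(c_J)$ are within $1/k$ of $1-s$.*

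*(b) $\int|f-\varphi|$, $\gamma(\Omega^c)$ and $\Pr(W\notin\Omega)$ are negligible.*

*(c) Every $w\in\Omega$ satisfies $\big||w|^2-k\big|\le\lambda$, $\ \frac12\le f(w)/\varphi(w)\le\frac32$, and $\operatorname{Cov}(c_J\mid W=w)\preceq3sI$.*

*Proof.* Draw the $c_j$ independently from $\mathcal N(0,(1-s)I)$. The norm bound in (a) holds with probability $1-o(1)$ by Gaussian concentration and a union bound. So does the covariance bound, by Chebyshev's inequality and $M_0\ge e^k$. The density of $c_i-c_j$ is at most $(2\pi)^{-k/2}$, so a given pair is too close with probability at most $(e\rho^2)^{k/2}=o(M_0^{-2})$. Thus (a) holds with probability $1-o(1)$.

Define the likelihood ratio and a vector in $\mathbb R^{k+1}$ by

$$\ell(c,w)=s^{-k/2}\exp\Big(\frac{|w|^2}2-\frac{|w-c|^2}{2s}\Big),\qquad\xi(c,w)=\Big(1,\ \frac{c-(1-s)w}{\sqrt{s(1-s)}}\Big).$$

Let $A(w)=M_0^{-1}\sum_j\ell(c_j,w)\,\xi(c_j,w)\xi(c_j,w)^{\mathsf T}$. For fixed $w$, weighting the law of $c$ by $\ell$ gives $\mathcal N((1-s)w,\,s(1-s)I)$. Hence $\mathbb EA(w)=I$.

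Split $A=A'+A''$, where $A'$ collects the terms with $\ell\le M_0e^{-\lambda}$. By independence, in the Frobenius norm,

$$\mathbb E\|A'(w)-\mathbb EA'(w)\|^2\le e^{-\lambda}\,\mathbb E[\ell|\xi|^4]=O(k^2e^{-\lambda}).$$

For the other part,

$$\int\mathbb E\|A''-\mathbb EA''\|\,d\gamma\le2\,\mathbb E^*\big[|\xi|^2\,1\{\ell>M_0e^{-\lambda}\}\big].$$

Under $\mathbb E^*$, we have $c\sim\mathcal N(0,(1-s)I)$ and $w=c+\sqrt s\,G$. The last event is $|w|^2-|G|^2>2\lambda$. It has negligible probability, since $w$ and $G$ are each standard Gaussian. By the Cauchy–Schwarz inequality, $\mathbb E\int\|A-I\|\,d\gamma$ is negligible.

By Markov's inequality, we can fix points satisfying (a) for which $\int\|A-I\|\,d\gamma$ is negligible. Let

$$\Omega=\big\{w:\ \|A(w)-I\|\le\tfrac12,\ \big||w|^2-k\big|\le\lambda\big\}.$$

The first diagonal entry of $A$ is $f/\varphi$. This gives (b) and the density bound in (c). Finally, on $\Omega$,

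$$\mathbb E[\xi\xi^{\mathsf T}\mid W=w]=A(w)\varphi(w)/f(w)\preceq3I,$$

which gives the covariance bound. ∎

On $\Omega$ we have $f\le e^\lambda(2\pi e)^{-k/2}$. The volume bound then gives, for all $y\in\mathbb R^k$ and $x>0$,

$$\Pr\big(W\in\Omega,\ |W-y|^2\le ksx\big)\le e^{3\lambda}x^{k/2}/M_0. \tag{9}$$

**Lemma 5.** *Condition (4) holds with $C=512/s$, and $\Pr(J_1=J_2)$ is negligible.*

*Proof.* Let $\alpha=|B|/M_0\le T^{-1/2}$. Differentiating Bayes' rule gives

$$\nabla g_B(w)=s^{-1}\operatorname{Cov}\big(1_B(J),c_J\mid W=w\big).$$

By Lemma 4, $|\nabla g_B|^2\le1/s$ on $\Omega$, and $|\nabla g_B|\le k/s$ everywhere.

Below, $\varepsilon$ denotes negligible quantities that do not depend on $B$. Let $\psi=(g_B-\frac14)_+$ and $\beta=\gamma(\psi>0)$. Since $\mathbb Eg_B(W)=\alpha$, we have $\beta\le4\alpha+\varepsilon\le T^{-1/4}$. By Jensen's inequality, the left side of (1) is at least $\ln(1/\beta)\int\psi^2d\gamma$. Therefore

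$$\frac{\ln T}4\cdot\frac{\gamma(g_B>\frac12)}{16}\le\frac{2\beta}s+\varepsilon\le\frac{8\alpha}s+\varepsilon.$$

This bound is trivial if $\beta=0$. Together with Lemma 4(b), it proves (4).

For the second claim, $\Pr(J_1=J_2)$ is the mean posterior probability of the true index $J$. That posterior probability equals

$$\frac{s^{-k/2}\varphi(G)}{M_0f(W)}=e^{-2\lambda}\frac{\varphi(G)}{f(W)}.$$

It is at most $2e^{-\lambda}$ when $W\in\Omega$ and $|G|^2\ge k-\lambda$. These conditions fail with negligible probability. ∎

Let $j(y)$ be the index of a point $c_j$ nearest to $y$, and let

$$\mathcal S(y)=\{w\in\Omega:|w-y|^2\le ks(1+2k^{-0.1})\}.$$

The next lemma says that, within $\mathcal S(y)$, only the index $j(y)$ can make a hash value predictable.

**Lemma 6.** *Let $\eta=\exp(-k^{0.9})$ and $K=\lceil\eta^{-3}\rceil$. There is a map $h:[M_0]\to[K]$ such that, for all $y\in k^{-1}\mathbb Z^k$ and $z\in[K]$,*

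$$\Pr\big(W\in\mathcal S(y),\ J\ne j(y),\ h(J)=z\big)\le k^2\eta/M_0.$$

*Proof.* Fix $y$ and put $\theta_j=\Pr(W\in\mathcal S(y)\mid J=j)$. By (9), $\sum_j\theta_j\le\eta^{-2}$.

For $j\ne j(y)$, we have $|c_j-y|\ge\rho\sqrt k/2$. The 1-Lipschitz function $|c_j-y+\sqrt s\,G|$ of $G$ then has mean at least $\sqrt{k(s+\rho^2/4)-1}$. This exceeds the radius of $\mathcal S(y)$ by a positive constant times $\sqrt k$. Gaussian concentration gives $\theta_j\le\eta$.

Choose the values $h(j)$ independently and uniformly. Let $\Theta$ be the sum of $\theta_j$ over $j\ne j(y)$ with $h(j)=z$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb Ee^{\Theta/\eta}\le\exp\Big(\frac{2}{\eta K}\sum_j\theta_j\Big)\le e^2.$$

Thus $\Pr(\Theta>k^2\eta)\le e^{2-k^2}$. The set $\mathcal S(y)$ is empty unless $|y|\le3\sqrt k$, so only $e^{O(k\ln k)}$ pairs $(y,z)$ matter. A union bound completes the proof. ∎

### C. The Worst-Case Value of Randomization

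We can now prove the main result.

**Theorem 5.** *For every $r>0$ there are $c_r>0$ and $n_r$ such that*

$$N^*(n,M)\ge c_rM\ln n\qquad\text{for } n\ge n_r\text{ and }2\le M\le2^{rn}.$$

*Consequently, uniformly for $n^4\le M\le2^{rn}$ as $n\to\infty$,*

$$\log\frac{N^*(n,M)}M=\log\log n+O(1),$$

*where the $O(1)$ term depends only on $r$.*

*Proof.* The second claim follows from the first and Theorem 3. For the first, assume $r\ge1$ and write $N=N^*(n,M)$. We may assume $N\le M_0T$, since otherwise we are done.

*Case 1: $M<\sqrt n$.* The standard Gaussian source has a constrained randomized two-level quantizer, namely the coordinate-sign rule in the proof of Lemma 2. For a deterministic quantizer with cells $A_1,\dots,A_N$, the vectors $\mathbb E[X1_{A_i}(X)]$ sum to zero. So $\mathbb E[q(X)X^{\mathsf T}]$ has rank at most $N-1$, and (2) forces $N\ge n+1\ge M\ln n$.

*Case 2: $\sqrt n\le M\le e^{\sqrt n}$.* Take $W$ constant, the $J_t$ independent, and $h$ the identity. Then (4) holds with $C=1$. Apply Lemma 2 to $(Z_1,\dots,Z_T)$ and the reference quantizer. It gives a variable $Q$ for which $\kappa_t=\mathbb E|\mathbb E[Z_t\mid Q]|^2$ satisfy (6).

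Call $(t,j)$ *heavy* for $Q$ if $\Pr(J_t=j\mid Q)\ge T^{-3}$. Each value of $Q$ has at most $T^4$ heavy pairs. Set $\tau=t$ if $t$ is the only index with $(t,J_t)$ heavy, and $\tau=0$ if there is no unique such index.

Let $\mathcal B$ be the event that there are at least two such indices. A union bound over the values of $Q$ and their heavy pairs gives

$$\Pr(\mathcal B)\le NT^8/M_0^2\le T^9/M_0.$$

Apply (8) with $\mathcal F$ the whole space. The pairs that are not heavy contribute at most $T^{-3}$. For a heavy pair,

$$\Pr(J_t=j\mid Q)^2\le\Pr(\tau=t,J_t=j\mid Q)^2+2\Pr(\mathcal B,J_t=j\mid Q).$$

The total error is $\mu+T^{-3}+2\Pr(\mathcal B)\le T^{-2}$, so (5) holds. Lemma 3 gives the claim.

*Case 3: $\sqrt n<\ln M\le rn$.* Use $W$ and $h$ from Lemmas 4–6. Let $\omega=k^{0.2}$ and $\bar c=\mathbb Ec_J$. Take

$$Y=(Y_0,Z_1,\dots,Z_T),\qquad Y_0=\sqrt{\omega/k}\,(W-\bar c).$$

Its dimension is $k+Tm\le n$. Extend the reference quantizer, with the same message, by

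$$\hat Y_0=\sqrt{\omega/k}\,(\Gamma+sI)\Gamma^{-1}(c_{J_t}-\bar c).$$

Then $\mathbb E[\hat Y_0Y_0^{\mathsf T}]=(\omega/k)(\Gamma+sI)=\mathbb E[Y_0Y_0^{\mathsf T}]$. Because of the signs, both $Y_0$ and $\hat Y_0$ are uncorrelated with every $Z_{t'}$. The extended quantizer is therefore constrained. By Lemma 4(a), its output power is $T^2+\omega/(1-s)+O(\omega/k)$.

Take $Q$ from Lemma 2. Put $\Delta=|W-\mathbb E[W\mid Q]|^2/k$ and $\bar e=\mathbb E|W-\bar c|^2/k=1+O(1/k)$. Then (3) gives

$$\frac{\omega\bar e^2}{\bar e-\mathbb E\Delta}+\sum_{t=1}^T\frac1{\kappa_t}\le\frac\omega{1-s}+T^2+2. \tag{10}$$

We first verify (6). Apply (9) with $x=1-k^{-0.3}$ to each of the at most $M_0T$ values of $\mathbb E[W\mid Q]$. Since $Te^{3\lambda-k^{0.7}/2}$ is negligible,

$$\Pr\big(\Delta\le s(1-k^{-0.3})\big)\ \text{ is negligible}. \tag{11}$$

Thus $\mathbb E\Delta\ge s-O(k^{-0.3})$. The first term of (10) is then at least $\omega/(1-s)-O(k^{-0.1})$, and (6) follows.

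Next we show that $Q$ nearly confines $W$ to one of the sets $\mathcal S(y)$. Dropping the sum in (10) gives $\mathbb E\Delta\le s+O(T^2k^{-0.2})$. By (11), the positive part of $\Delta-s(1-k^{-0.3})$ has mean $O(T^2k^{-0.2})$. Markov's inequality yields

$$\Pr\big(\Delta>s(1+k^{-0.1})\big)=O(T^2k^{-0.1})=O(T^{-8}).$$

Let $y=y(Q)$ be a point of $k^{-1}\mathbb Z^k$ within distance $k^{-1/2}$ of $\mathbb E[W\mid Q]$. If $\Delta\le s(1+k^{-0.1})$, then $|W-y|^2\le k\Delta+3\le ks(1+2k^{-0.1})$. Together with Lemmas 4(b) and 5, this shows that

$$\mathcal B=\{W\notin\mathcal S(y)\}\cup\{J_t=J_{t'}\text{ for some }t\ne t'\}$$

has probability $O(T^{-8})$.

It remains to verify (5). Set $\tau=t$ if $t$ is the only index with $J_t=j(y)$, and $\tau=0$ if there is no unique such index. Let $\mathcal F_t=\{W\in\mathcal S(y),\ J_t\ne j(y)\}$. By (8), and by Lemma 6 summed over the values of $Q$,

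$$\mathbb E\big|\mathbb E[Z_t1_{\mathcal F_t}\mid Q]\big|^2\le\mu+\mathbb E\max_z\Pr(\mathcal F_t,\,h(J_t)=z\mid Q)\le\mu+\frac{Nk^2\eta}{M_0}=O(T^{-9}).$$

The events $\{\tau=t\}$ and $\mathcal F_t$ are disjoint and cover the complement of $\mathcal B$. Therefore

$$\big|\mathbb E[Z_t\mid Q]\big|\le\Pr(\tau=t\mid Q)+\big|\mathbb E[Z_t1_{\mathcal F_t}\mid Q]\big|+\Pr(\mathcal B\mid Q).$$

Using $a^2\le b^2+2(a-b)_+$ for $a,b\in[0,1]$, we obtain

$$\kappa_t\le\mathbb E\Pr(\tau=t\mid Q)^2+O(T^{-4}).$$

On $\{\tau=t\}$, the index $J_t=j(y)$ is determined by $Q$, so this implies (5). Lemmas 3 and 5 give $N\ge e^{-6r}M_0\ln T/8192$, as required. ∎

### D. The Gaussian Source

Is randomization required to approach the constrained rate-distortion function of an i.i.d. Gaussian source, namely $\frac12\log(1+\sigma^2/D)$ [4]? It is not, even if the error must also be exactly white.

**Corollary 1.** *Let $X\sim\mathcal N(0,\sigma^2I_n)$ and $R>0$. For large $n$, there are constrained deterministic quantizers with $2^{nR+o(n)}$ levels whose error has mean zero and covariance $D_nI$, where $D_n\to\sigma^2/(2^{2R}-1)$.*

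*Proof.* The rate-distortion theorem gives $\lceil2^{nR}\rceil$-level quantizers $q$ with centroid codewords and per-sample distortion $D_n^*\to\sigma^22^{-2R}$. We rotate and rescale them in the standard way (see [5], [17]). For a Haar-distributed orthogonal matrix $O$, put

$$\hat X=\frac{\sigma^2}{\sigma^2-D_n^*}\,O^{\mathsf T}q(OX).$$

By rotational invariance and the centroid condition, (2) holds. The error has mean zero and covariance $D_nI$, with $D_n=\sigma^2D_n^*/(\sigma^2-D_n^*)$. Apply Theorem 1 with $F(x,y)=(y,yx^{\mathsf T},yy^{\mathsf T})$. ∎

This contradicts the conclusion drawn from [5, Corollary 1]. The argument there shows that the optimal *test channel* has error independent of the source. Codes can approach its rate and distortion without reproducing it. Ordinary time sharing with purification would also prove Corollary 1; the finer construction is needed for Theorem 5.

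## VI. Discussion

We determined the worst-case value of shared randomness for fixed-rate quantization with source-uncorrelated error. For fixed $r$ and $n^4\le M\le2^{rn}$, it is $\log\log n+O(1)$ bits per vector. The saving is unbounded, but exponentially smaller than the time-sharing bound. The upper bound uses only the number of constraints, so it extends to any polynomial number of moment conditions once $M$ exceeds a suitable polynomial in $n$.

Several questions remain open. Our bounds do not determine the order of $N^*(n,M)$ when $M$ is much smaller than $n^4$, or when the rate per sample grows with $n$. The lower bound is asymptotic, has unoptimized constants, and uses a specially built source. It does not show that the saving is unbounded for an i.i.d. Gaussian source. Finally, we do not know whether the variable-rate saving under (2) stays bounded without the assumption of small cells.
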